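# Node Similarities under Banded Random Projections: Removing the Pathological Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tadić, Becker and Neville showed that Gaussian random projections of the adjacency or transition matrix give unreliable dot products between nodes of very different degrees. We ask whether this failure belongs to the dot product or to the projection. We prove that a projection which sees only the degrees needs dimension linear in the maximum degree $\Delta$, even on forests. On a graph of degeneracy $k$, however, one unbiased linear projection adapted to the edges repairs both matrices. It reaches root-mean-square error $\varepsilon$, relative to each node's top score, in dimension $O(\varepsilon^{-2}k\log(2\Delta/k))$. In the worst case this is optimal among all embeddings, linear or not. An extra factor $\log n$ gives a guarantee for all pairs at once, and with it stable rankings.

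## 1 Introduction

*Random projections* (RP) reduce dimension without looking at the data. By the Johnson–Lindenstrauss (JL) lemma [2], they preserve dot products up to an error proportional to the product of the two norms.

*For graphs*, the projected vectors are rows of the adjacency matrix $A$, the transition matrix $T$, or a polynomial in one of them [3, 4]. Their norms depend on the degrees. Tadić, Becker and Neville [1] found two resulting pathologies: $A$ gives poor rankings for low-degree nodes, and $T$ gives poor rankings for high-degree nodes. They recommend cosine similarity, which is stable but defines a different score.

*The question we study* is how many dimensions are needed to remove both pathologies while keeping the original scores, one vector per node, and the ordinary dot product.

*Our contributions* are the following.

1. We construct a *banded random projection*, which splits the space into spectral bands and projects each band separately. It replaces the factor $\Delta$ in the dimension by $k\log(2\Delta/k)$. Degree normalization cannot achieve this.

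2. We prove *lower bounds for arbitrary embeddings*. In mean square they match up to an absolute constant. For all pairs at once, in the ranges given in Theorem 2.4, they match up to $\log(1/\varepsilon)$ on forests, and up to $\log\log n$ for general $k$ and fixed $\varepsilon$. In particular, the worst-case dimension for $n$-node forests is $\Theta(\log^2 n)$ at small fixed accuracy.

3. We extend the construction to *arbitrary matrix polynomials*, and we derive *ranking guarantees* for $A$ and $T$ that hold at every node.

*Related work* obtains data-dependent guarantees by mapping the two arguments of the dot product differently. The closest is the asymmetric projection of Ryder, Karnin and Liberty [5]. Projecting an optimal factorization bounds approximate rank in terms of the $\gamma_2$ norm [6], and $\gamma_2(A)\le2\sqrt k$ (see [7, Claim 2.1]). Together these give dimension $O(\varepsilon^{-2}k\log n)$ with *two* vectors per node. Our results give the price of using one. Symmetry has been studied for hashing in [10]. Low-dimensional representations of sparse relations by thresholded scores appear in [8, 9].

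Several of our tools have precedents. Splitting a spectrum before sketching reduces variance in trace estimation [11]. Our fast construction uses Szegedy's product of reflections [12]. The lower bounds use the log-determinant potential of online learning [13], a product version of Alon's rank argument [14], and an encoding argument in the spirit of [15].

## 2 Banded Random Projections in Graphs

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | number of nodes | $k,\ \Delta$ | bounds on degeneracy and degree |
| $d_u,\ D$ | degree, diagonal degree matrix | $B$ | $1+\lceil\log_2(\Delta/k)\rceil$ |
| $a_u$ | row $u$ of $A$, as a column | $q,\ r$ | dimension, rows per band |
| $n_{uv}$ | $\langle a_u,a_v\rangle$ | $X_u$ | embedding of $u$ in $\mathbb R^q$ |

Graphs $G=(V,E)$ are simple and undirected, with no isolated nodes, and $1\le k\le\Delta$ are integers. *Degeneracy* at most $k$ means that every subgraph has a node of degree at most $k$. One may take $k=1$ for forests, $k=5$ for planar graphs, and $k=m$ for preferential attachment graphs with $m$ edges per new node.

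For an embedding $(X_u)_{u\in V}$, put
$$\mathrm{err}_{uv}=\frac{\langle X_u,X_v\rangle-n_{uv}}{\min(d_u,d_v)}.$$
The embedding is *$\varepsilon$-faithful* if $|\mathrm{err}_{uv}|\le\varepsilon$ for all $u,v$, including $u=v$. A random embedding is *$\varepsilon$-faithful in mean square* if $\mathbb E\,\mathrm{err}_{uv}^2\le\varepsilon^2$ for all $u,v$.

This one condition addresses both pathologies. Let $P=D^{-\alpha}A$ with $\alpha\in[0,1]$. The values $\alpha=0,\frac12,1$ give $A$, cosine similarity and $T$. Representing $u$ by $X_u/d_u^\alpha$, the true and estimated relevances are
$$\mathrm{rel}_{uv}=\frac{n_{uv}}{(d_ud_v)^\alpha},\qquad \widehat{\mathrm{rel}}_{uv}=\frac{\langle X_u,X_v\rangle}{(d_ud_v)^\alpha}.$$

**Lemma 2.1.** *We have $\max_v\mathrm{rel}_{uv}=\mathrm{rel}_{uu}$. An $\varepsilon$-faithful embedding satisfies, for every $\alpha\in[0,1]$,*
$$|\widehat{\mathrm{rel}}_{uv}-\mathrm{rel}_{uv}|\le\varepsilon\,\mathrm{rel}_{uu}\quad\text{for all }u,v.\tag{1}$$
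*Conversely, (1) for either $P=A$ or $P=T$ implies $\varepsilon$-faithfulness.*

*Proof.* Multiply through by $(d_ud_v)^\alpha$, which turns $\mathrm{rel}_{uu}$ into $d_u^{1-\alpha}d_v^\alpha$. The first two claims follow from $n_{uv}\le\min(d_u,d_v)\le d_u^{1-\alpha}d_v^\alpha$. For the converse, apply (1) to both $(u,v)$ and $(v,u)$. ∎

### 2.1 Limits of Degree Normalization

If $X_u=Ra_u$ and $R$ has i.i.d. $\mathcal N(0,1/q)$ entries, then $\langle X_u,X_v\rangle$ has variance $(d_ud_v+n_{uv}^2)/q$ [1]. A leaf and a node of degree $\Delta$ therefore force $q\ge\Delta/\varepsilon^2$ for faithfulness in mean square. Changing the distribution does not help, nor does reweighting the columns by degree as in [4].

**Proposition 2.2.** *Let $\Delta\ge2$ and $0<\varepsilon\le1/2$. Suppose the law of $R\in\mathbb R^{q\times n}$ depends on the graph only through $(d_u)_{u\in V}$. Then on some forest of maximum degree $\Delta$, the embedding $X_u=Ra_u$ is $\varepsilon$-faithful in mean square only if $q\ge\Delta/(80\varepsilon^2)$.*

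The proof is in §B.I.

### 2.2 Banded RP Dot Product when $P=A$ or $P=T$

The projection is built in three steps.

1. Repeatedly delete a node of degree at most $k$, directing its remaining edges away from it. Put $N_{uw}=1$ if $w\to u$, and $N_{uw}=0$ otherwise. Then $A=N+N^\top$, and each column of $N$ has at most $k$ ones.
2. Let $S=N/\sqrt k$ and $J=B-1$. Assign each eigenvalue $\lambda$ of $S^\top S$ to the least integer $b\ge0$ with $\lambda\le2^b$, or to $J$ if that integer exceeds $J$. Call the resulting spectral projectors $\Pi_0,\dots,\Pi_J$ the *bands of $(S,J)$*.
3. Draw independent $r\times n$ matrices $Q_b$ with i.i.d. $\mathcal N(0,1/r)$ entries. Let $R$ stack $Q_0\Pi_0,\dots,Q_J\Pi_J$, so that $q=Br$.

**Theorem 2.3.** *Let $X_u=Ra_u$.*

*(a) Mean-square result. For all $u,v\in V$,*
$$\mathbb E\langle X_u,X_v\rangle=n_{uv},\qquad \mathbb E\,\mathrm{err}_{uv}^2\le\frac{16kB}{q}.$$

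*(b) Finite-sample result. Let $\varepsilon,\delta\in(0,1)$. If $q\ge64kB\varepsilon^{-2}\log(2n^2/\delta)$, the embedding is $\varepsilon$-faithful with probability at least $1-\delta$.*

*Proof.* Assume $d_v\le d_u$ and put $y=a_v/d_v$, so that $\mathrm{err}_{uv}=\langle Ra_u,Ry\rangle-\langle a_u,y\rangle$. The vector $y$ is an average of coordinate vectors $e_w$, and $\|Se_w\|\le1$. Hence $\|y\|\le1$ and $\|Sy\|\le1$.

Write $a_u=S^\top\xi+z$ with $\xi=\sqrt k\,e_u$ and $z=Ne_u$. Then $\|\xi\|^2,\|z\|^2\le k$ and $\|S^\top\xi\|^2\le\Delta\le2^Jk$. Lemma A.2 in the Appendix gives
$$\sum_b\|\Pi_ba_u\|^2\,\|\Pi_by\|^2\le8k.$$
Lemma A.1 now gives (a), as well as
$$\mathbb P(|\mathrm{err}_{uv}|\ge\varepsilon)\le2\exp\!\left(-\frac{r\varepsilon^2}{64k}\right).\tag{2}$$
A union bound proves (b). ∎

The noise is small because a high-degree row can be long only in bands where low-degree rows are short. For example, take a planar graph with $d_u=\Delta=10^7$ and $d_v=10$. The Gaussian projection has $\mathbb E\,\mathrm{err}_{uv}^2\ge10^6/q$, while the banded projection has $\mathbb E\,\mathrm{err}_{uv}^2\le1760/q$. A variant that needs no eigendecomposition is given in §A.III.

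### 2.3 Limits for Arbitrary Embeddings

The following bounds allow the vectors $X_u$ to depend on the graph in any way.

**Theorem 2.4.** *There is an absolute constant $c>0$ such that, in each case below, some graph of degeneracy at most $k$ and maximum degree at most $\Delta$ has the stated property.*

*(a) Mean-square result. Let $2\le k\le\Delta$ and $0<\varepsilon\le1/4$. The graph has $O(\Delta/\varepsilon^2)$ nodes, and every embedding that is $\varepsilon$-faithful in mean square has*
$$q\ge\frac{kB}{4000\,\varepsilon^2}.$$

*(b) Finite-sample result for forests. Let $k=1$, $\Delta\le\sqrt n$ and $n^{-1/4}\le\varepsilon\le1/30$. The graph has at most $n$ nodes, and every $\varepsilon$-faithful embedding has*
$$q\ge\frac{cB\log n}{\varepsilon^2\log(1/\varepsilon)}.$$

*(c) Finite-sample result for general $k$. Let $n$ exceed an absolute constant, $k\ge2$ and $k\log^4n\le\Delta\le\sqrt n$. The graph has at most $n$ nodes, and every $\frac1{30}$-faithful embedding has*
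$$q\ge\frac{c\,kB\log n}{\log\log n}.$$

The proofs are in §§B.II–B.IV.

*Remark.* In the proof of Theorem 2.3, $\langle a_u,y\rangle=\langle(\xi,z),(Sy,y)\rangle$, and these two vectors have squared norms at most $2k$ and $2$. Applying a Gaussian projection to them gives mean-square error $O(k/q)$ with two vectors per node. The factor $B$ is thus the cost of using a single vector.

### 2.4 Banded RP Dot Product when $P=p(A)$ or $P=p(T)$

In this subsection only, let $P$ be any real $n\times n$ matrix with nonzero rows $p_u$. Put $\tau_u=\max_v|\langle p_u,p_v\rangle|$ and $M_{uv}=\langle p_u,p_v\rangle/\tau_u$. Recall that $\gamma_2(M)$ is the least $\Gamma$ for which $M_{uv}=\langle\xi_u,\eta_v\rangle$ with $\|\xi_u\|\le\Gamma$ and $\|\eta_v\|\le1$. Set
$$\Gamma=\gamma_2(M),\qquad\Gamma_0=\max_{u,v}\frac{\|p_u\|\|p_v\|}{\tau_u},$$
so that $1\le\Gamma\le\Gamma_0$. To have variance at most $\varepsilon^2\tau_u^2$ for every pair $(u,v)$, the Gaussian projection needs $q\ge\Gamma_0^2/\varepsilon^2$.

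**Theorem 2.5.** *Let $\varepsilon\in(0,1)$.*

*(a) A banded projection of dimension $O(\varepsilon^{-2}\Gamma^2\log(2\Gamma_0/\Gamma))$ estimates every $\langle p_u,p_v\rangle$ without bias and with variance at most $\varepsilon^2\tau_u^2$.*

*(b) Every random embedding with these two properties has dimension at least $\Gamma^2/2$.*

*Proof.* (a) Let $\rho=\max_v\|p_v\|$, $x_u=\rho p_u/\tau_u$ and $y_v=p_v/\rho$. Take an optimal factorization of $M$. After an orthogonal projection, we may assume each $\eta_v$ lies in the span of the $\xi_u$.

If $\sum c_vy_v=0$, then $\sum c_v\eta_v$ is orthogonal to every $\xi_u$, so it vanishes. Hence $Sy_v=\eta_v$ defines a linear map on the row space of $P$, which we extend by zero on the orthogonal complement. Both $x_u$ and $S^\top\xi_u$ lie in the row space, and they have the same dot product with every $y_v$. Thus $x_u=S^\top\xi_u$. Since $\|x_u\|\le\Gamma_0$, Lemma A.2 applies with $z=0$ and $J=\lceil2\log_2(\Gamma_0/\Gamma)\rceil$. Use Lemma A.1 with $r=\lceil16\Gamma^2/\varepsilon^2\rceil$.

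(b) The estimate $\widehat M$ of $M$ has rank at most $q$, with $\mathbb E\widehat M=M$ and $\mathbb E\widehat M_{uv}^2\le2$. By [17], $\gamma_2(M)$ is the maximum over unit vectors $s,t$ of the trace norm of the entrywise product $M\circ st^\top$. For any such $s,t$,
$$\|M\circ st^\top\|_{\rm tr}\le\mathbb E\|\widehat M\circ st^\top\|_{\rm tr}\le\sqrt q\;\mathbb E\|\widehat M\circ st^\top\|_F\le\sqrt{2q}.\qquad∎$$

At fixed accuracy, banding is therefore within a logarithmic factor of the best unbiased embedding for every individual matrix $P$.

## 3 Application to Ranking

We return to $P=D^{-\alpha}A$. Suppose $n_{uv}=0$ and $d_u\ge qd_v$. It is shown in [1] that, under the Gaussian projection with $P=T$, node $u$ ranks $v$ above itself with probability at least $15.8\%$. With $P=A$, node $v$ ranks $u$ above itself with at least that probability. Banding removes both effects.

**Theorem 3.1.** *Use the projection of §2.2 and any $\alpha\in[0,1]$. If $\mathrm{rel}_{wu}-\mathrm{rel}_{wv}=g\,\mathrm{rel}_{ww}$ with $g>0$, then*
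$$\mathbb P\big(\widehat{\mathrm{rel}}_{wu}\le\widehat{\mathrm{rel}}_{wv}\big)\le4\exp\!\left(-\frac{qg^2}{256kB}\right).$$

*Proof.* By the computation in Lemma 2.1, the order is kept whenever $|\mathrm{err}_{wu}|$ and $|\mathrm{err}_{wv}|$ are below $g/2$. Apply (2). ∎

Both pathological cases have $g=1$.

For an ordered list $h_1,\dots,h_l$ of distinct nodes, its gain at $w$ is $\sum_i\mathrm{rel}_{wh_i}/\log_2(i+1)$. As in [1], $\mathrm{NDCG}_w@l$ is the gain of the estimated top $l$ list divided by the largest possible gain.

**Corollary 3.2.** *An $\varepsilon$-faithful embedding has $\mathrm{NDCG}_w@l\ge1-2\varepsilon l$ for every $w$, $l$ and $\alpha\in[0,1]$.*

*Proof.* By (1), the true and estimated gains of any list differ by at most $\varepsilon l\,\mathrm{rel}_{ww}$. The estimated top list maximizes estimated gain, so it loses at most $2\varepsilon l\,\mathrm{rel}_{ww}$ of true gain. The largest gain is at least $\mathrm{rel}_{ww}$. ∎

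Here $w$ is among its own candidates. If it is excluded, the additive bound on the lost gain still holds.

## 4 Conclusion

On graphs of small degeneracy, the dot product can be kept if the projection is adapted to the edges. The optimal worst-case dimension in mean square is $\Theta(\varepsilon^{-2}k\log(2\Delta/k))$ for $2\le k\le\Delta$ and $\varepsilon\le1/4$. We have not closed the factors $\log(1/\varepsilon)$ and $\log\log n$ in the finite-sample lower bounds. Our lower bounds concern the values of the scores, and preserving only their order may be cheaper.

---

# Appendix

Part A proves the general facts about banded projections. Part B proves the lower bounds.

## A Dot Product under Banded Random Projections

Let $F_0,\dots,F_J$ be matrices with $\sum_bF_b^\top F_b=I$. Let $R$ stack the matrices $Q_bF_b$, where the $Q_b$ are independent and have $r$ rows of i.i.d. $\mathcal N(0,1/r)$ entries. Define
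$$\sigma(x,y)^2=\sum_b\|F_bx\|^2\|F_by\|^2.$$
Then $\sigma$ is a seminorm in each argument, and $\sigma(x,y)\le\|x\|\|y\|$.

### A.I Concentration Result

**Lemma A.1.** *Suppose $\sigma(x,y)\le\sigma_0$, and let $Z=\langle Rx,Ry\rangle-\langle x,y\rangle$. Then $\mathbb EZ=0$, $\mathbb EZ^2\le2\sigma_0^2/r$, and*
$$\mathbb P(|Z|\ge t)\le2e^{-rt^2/(8\sigma_0^2)}\qquad(0<t\le\sigma_0).$$

*Proof.* Put $x_b=F_bx$ and $y_b=F_by$. A row in band $b$ contributes $r^{-1}\langle g,x_b\rangle\langle g,y_b\rangle$, with $g$ standard normal. The only possible nonzero eigenvalues of this quadratic form are $(\langle x_b,y_b\rangle\pm\|x_b\|\|y_b\|)/(2r)$. The means of all rows add up to $\langle x,y\rangle$. Hence $Z=\sum_i\lambda_i(g_i^2-1)$ for independent standard normal $g_i$, where
$$\sum_i\lambda_i^2\le\sigma_0^2/r,\qquad|\lambda_i|\le\sigma_0/r.$$
This gives the two moments. Since $-\log(1-z)-z\le z^2$ for $|z|\le1/2$, we have $\log\mathbb Ee^{sZ}\le2s^2\sigma_0^2/r$ for $|s|\le r/(4\sigma_0)$. Apply Markov's inequality with $s=\pm rt/(4\sigma_0^2)$. ∎

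### A.II The Band Argument

**Lemma A.2.** *Let $S$ be any matrix with $n$ columns, let $J\ge0$ be an integer, and let $F_b=\Pi_b$ be the bands of $(S,J)$. Suppose $x=S^\top\xi+z$, and*
$$\|\xi\|,\|z\|\le\Gamma,\qquad\|S^\top\xi\|^2\le2^J\Gamma^2,\qquad\|y\|,\|Sy\|\le1.$$
*Then $\sigma(x,y)^2\le8\Gamma^2$.*

*Proof.* For $b<J$ we have $\|\Pi_bS^\top\|^2=\|\Pi_bS^\top S\Pi_b\|\le2^b$, so $\|\Pi_bS^\top\xi\|^2\le2^b\Gamma^2$. For $b=J$ the last inequality holds by assumption. Thus $\|\Pi_bx\|^2\le2(2^b+1)\Gamma^2$ for all $b$. Every eigenvalue $\lambda$ in band $b$ satisfies $2^b\le1+2\lambda$. Therefore
$$\sigma(x,y)^2\le2\Gamma^2\sum_b(2^b+1)\|\Pi_by\|^2\le2\Gamma^2\big(2\|y\|^2+2\|Sy\|^2\big)\le8\Gamma^2.\qquad∎$$

### A.III Bands without Eigenvectors

**Proposition A.3.** *Let $J=\lceil\log_4\Delta\rceil$. There are $F_0,\dots,F_J$ as above with $\sigma(a_u,a_v/d_v)^2\le11k$ for all $u,v$, such that $AR^\top$ can be sampled in $O(r|E|\sqrt\Delta)$ arithmetic operations and Gaussian draws.*

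By Lemma A.1, Theorem 2.3 then holds with $B,16,64$ replaced by $J+1,22,88$.

*Proof.* Keep $S,\xi,z,y$ from the proof of Theorem 2.3. Work in a space with one coordinate per edge and two per node. Let $\Phi e_w$ equal $k^{-1/2}$ on each edge leaving $w$, completed to a unit vector on the first coordinate of $w$. Let $\Psi e_u$ equal $\Delta^{-1/2}$ on each edge entering $u$, completed on the second coordinate of $u$. Then $\Phi$ and $\Psi$ are isometries, and $\Psi^\top\Phi=S/\sqrt\Delta$.

The matrix $U=(I-2\Psi\Psi^\top)(2\Phi\Phi^\top-I)$ is orthogonal. Direct multiplication gives
$$(I-U)\Phi y=\frac{2}{\sqrt\Delta}\Psi Sy,\qquad\Phi S^\top\xi=\frac{\sqrt\Delta}{2}(I-U^\top)\Psi\xi.\tag{3}$$
Put $K_j^\pm=(I\pm U^{2^j})/2$ and $M_j=\prod_{i<j}K_i^+$. For $j<J$, let $F_j$ stack $K_j^-M_j^2\Phi$ and $K_j^-K_j^+M_j^2\Phi$. Let $F_J=M_J^2\Phi$.

At an eigenvalue $e^{2i\theta}$ of $U$, write $\omega=|\sin\theta|$. The corresponding eigenvalue of $M_j$ has modulus
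$$\mu_j=\prod_{i<j}|\cos2^i\theta|\le\min\{1,(2^j\omega)^{-1}\}.$$
For any $x$, $\|F_jx\|^2$ is the integral of a weight $w_j$ against the spectral measure of $\Phi x$. Here $w_j=\mu_j^4-\mu_{j+1}^4$ for $j<J$, and $w_J=\mu_J^4$. The weights sum to $1$, so $\sum F_j^\top F_j=I$.

For $j<J$ we have $w_j\le2\sin^2(2^j\theta)\le2\cdot4^j\omega^2$. Since $|1-e^{2i\theta}|=2\omega$, the first identity in (3) gives $\|F_jy\|^2\le2\cdot4^j/\Delta$. This also holds for $j=J$, because $4^J\ge\Delta$. The second identity and $w_j\le\mu_j^4$ then give
$$\sigma(S^\top\xi,y)^2\le2\|\xi\|^2\sup_{\omega>0}\sum_j\min\{(2^j\omega)^2,(2^j\omega)^{-2}\}\le\frac{16k}{3}.$$
As $\sigma(z,y)\le\sqrt k$, we obtain $\sigma(a_u,y)^2\le(1+4/\sqrt3)^2k\le11k$.

A row of $R$ in band $j$ is $F_j^\top g/\sqrt r$ for a standard normal $g$. It takes $O(2^j)$ products with $U^\top$, each costing $O(|E|)$, and one more product with $A$. Summing over the rows gives the running time. ∎

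## B Lower Bounds on the Dimension

We use twice that a real square matrix $F$ satisfies $(\operatorname{tr}F)^2\le\operatorname{rank}(F)\,\|F\|_F^2$.

### B.I Proof of Proposition 2.2

Let $t\ge\Delta/\varepsilon^2$ be a multiple of $\Delta$. Take $t$ middle nodes, each with its own leaf. Partition them into groups of size $\Delta$, and join each group to a new hub. The degrees do not depend on the partition, so neither does the law of $R$. Suppose the embedding is $\varepsilon$-faithful in mean square for every partition.

Let $F$ be the restriction of $R^\top R$ to the middle nodes. The leaf of $w$ has row $e_w$. Comparing this leaf with itself, and then with the hub of the group $W\ni w$, gives
$$\mathbb E(F_{ww}-1)^2\le\varepsilon^2,\qquad\mathbb E\Big(\sum_{x\in W\setminus\{w\}}F_{xw}\Big)^2\le4\varepsilon^2.$$

Now choose the partition uniformly. A given $x\ne w$ lies in $W$ with probability $p=(\Delta-1)/(t-1)$, and $\Delta/(2t)\le p\le1/2$. Two given such nodes lie in $W$ with probability $p'\le p^2$. The average of the last square over partitions is
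$$(p-p')\sum_{x\ne w}F_{xw}^2+p'\Big(\sum_{x\ne w}F_{xw}\Big)^2\ge\frac p2\sum_{x\ne w}F_{xw}^2.$$
Hence $\mathbb E\|F\|_F^2\le t(9/4+16\varepsilon^2t/\Delta)\le20\varepsilon^2t^2/\Delta$. Also $\mathbb E\operatorname{tr}F\ge t/2$. Therefore $t^2/4\le20q\varepsilon^2t^2/\Delta$. ∎

### B.II Proof of Theorem 2.4(a)

*The graph.* Let $s$ be the largest power of two below $k$, so $k/2\le s\le k-1$. Let $H$ be the $s\times s$ Sylvester–Hadamard matrix. Its first column is positive, and at least half its entries are $+1$.

A gadget of scale $j$ has disjoint sets $W_1,\dots,W_s$ of $2^j$ nodes each, probes $v_1,\dots,v_s$, and hubs $h_1,\dots,h_s$. Join $v_b$ to all of $W_b$, and join $h_a$ to all of $W_b$ when $H_{ab}=1$. Take $t=\lceil\varepsilon^{-2}\rceil$ disjoint gadgets of each scale $j=0,\dots,L-1$, where $L=1+\lfloor\log_2(\Delta/k)\rfloor\ge B/2$.

Every edge has an endpoint of degree at most $s+1\le k$, so the degeneracy is at most $k$. All degrees are at most $\Delta$, and there are $O(t\Delta)$ nodes.

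*Consequences of faithfulness.* Let $Y_j$ have rows $X_v/\sqrt{2^j}$, over the probes of scale $j$. Let $Z_j$ have rows $X_h/\sqrt{s2^j}$, over the hubs of scale $j$. Let $U=I_t\otimes H/\sqrt s$, an orthogonal matrix. Since $|\mathbb E\,\mathrm{err}_{uv}|\le\varepsilon$,
$$\mathbb E\|Y_j\|_F^2,\ \mathbb E\|Z_j\|_F^2\le2ts,\qquad\mathbb E\operatorname{tr}(U^\top Z_jY_j^\top)\ge ts\left(\tfrac12-\varepsilon\right)\ge\frac{ts}4.\tag{4}$$
For $i\le j$, an entry of $Z_jY_i^\top$ coming from two different gadgets has mean square at most $\varepsilon^22^{i-j}/s$. When $i=j$, the $ts^2$ entries within gadgets have mean square at most $2/s$. Thus
$$\sum_{i\le j}\mathbb E\|Z_jY_i^\top\|_F^2\le2t^2s\varepsilon^2+2ts\le4t^2s\varepsilon^2.\tag{5}$$

*Each scale needs new dimensions.* Put $C_j=t\varepsilon^2I_q+\sum_{i\le j}Y_i^\top Y_i$, with $C_{-1}=t\varepsilon^2I_q$. By (4) and (5), $\mathbb E\|Z_jC_j^{1/2}\|_F^2\le6t^2s\varepsilon^2$. The trace in (4) is the Frobenius inner product of $Z_jC_j^{1/2}$ and $UY_jC_j^{-1/2}$. The Cauchy–Schwarz inequality therefore gives
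$$\mathbb E\|Y_jC_j^{-1/2}\|_F^2\ge\frac{s}{96\varepsilon^2}.$$
On the other hand, $1-z\le-\log z$ gives
$$\|Y_jC_j^{-1/2}\|_F^2=\operatorname{tr}\big(I-C_j^{-1/2}C_{j-1}C_j^{-1/2}\big)\le\log\det C_j-\log\det C_{j-1}.$$
Sum over $j$, and use (4) with the concavity of the logarithm:
$$\frac{Ls}{96\varepsilon^2}\le\mathbb E\log\det\frac{C_{L-1}}{t\varepsilon^2}\le q\log\Big(1+\frac{2Ls}{q\varepsilon^2}\Big).$$
So $z=Ls/(q\varepsilon^2)$ satisfies $z\le96\log(1+2z)$, which forces $z\le1000$. The claim follows from $Ls\ge kB/4$. ∎

### B.III Proof of Theorem 2.4(b)

Put $\eta=3\varepsilon$ and $K=\lfloor\eta^{-2}\rfloor$, so $100\le K\le\sqrt n/9$. Let $p\ge1$ be the largest integer with $t:=K^p\le\sqrt n/3$. Let $L=1+\lfloor\log_4\Delta\rfloor$. For each $j=0,\dots,L-1$, take $t$ disjoint stars with $4^j$ leaves. This forest has at most $3t\Delta\le n$ nodes.

Let $y_{j,b}$ be the embedding of the $b$-th centre of scale $j$, divided by $2^j$. Then $\langle y_{i,a},y_{j,b}\rangle$ is within $\varepsilon2^{-|i-j|}$ of $\mathbf 1[(i,a)=(j,b)]$. For $\pi\in[t]^L$, put $z_\pi=\sum_jy_{j,\pi_j}$. Summing the errors gives
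$$\big|\langle z_\pi,y_{j,b}\rangle-\mathbf 1[\pi_j=b]\big|\le\eta.$$

Define a $t^L\times t^L$ matrix by $F_{\pi\pi'}=\prod_j\langle z_\pi,y_{j,\pi'_j}\rangle^p$. Each column is a homogeneous polynomial of degree $pL$ evaluated at the points $z_\pi$. Hence
$$\operatorname{rank}F\le\binom{q+pL-1}{pL}\le\Big(e\big(1+\tfrac q{pL}\big)\Big)^{pL}.$$
Since $t\eta^{2p}\le1$, we also have
$$\operatorname{tr}F\ge t^L(1-\eta)^{pL},\qquad\|F\|_F^2=\sum_\pi\prod_j\sum_b\langle z_\pi,y_{j,b}\rangle^{2p}\le t^L\big(2(1+\eta)^{2p}\big)^L.$$
Apply the trace inequality and take $pL$-th roots:
$$e\Big(1+\frac q{pL}\Big)\ge\frac K2\Big(\frac{1-\eta}{1+\eta}\Big)^2\ge\frac K3.$$
Thus $q\ge pLK/10$. Finally, $p=\Omega(\log n/\log(1/\varepsilon))$, $L=\Omega(B)$ and $K=\Omega(\varepsilon^{-2})$. ∎

### B.IV Proof of Theorem 2.4(c)

*The graph.* Put
$$s=k-1,\quad t=\lfloor\sqrt n/2\rfloor,\quad\lambda=\lceil\log^3n\rceil,\quad L=1+\Big\lfloor\log_4\frac{\Delta}{2\lambda k}\Big\rfloor,\quad\Lambda=sL\log t.$$
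The assumptions give $L=\Omega(B)$ and $1\le L\le\log n$. It suffices to prove $q=\Omega(\Lambda/\log\log n)$.

At each scale $j=0,\dots,L-1$, take $s$ groups of $t$ hubs, and $\lambda st$ probes. Each probe independently draws a uniform label in $[t]^s$, which selects one hub from each group of its scale. The probe gets $4^j$ new neighbours, each also joined to the selected hubs. The graph has degeneracy at most $k$ and at most $2t\Delta\le n$ nodes.

Call the graph *good* if every hub is selected between $1$ and $2\lambda s$ times. By the Chernoff bound, this has probability at least $1/2$. Good graphs have maximum degree at most $\Delta$. Suppose all of them have $\frac1{30}$-faithful embeddings in $\mathbb R^q$. We may assume $q\le\Lambda$.

*One hub configuration serves many labels.* Divide the embeddings at scale $j$ by $2^j$. Probe vectors $y$ then have $\|y\|^2\le2$, and hub vectors lie in the ball of radius $2\sqrt{\lambda s}$. Fix a net in this ball of mesh $2^{-L}/60$ and size at most $(360\cdot2^L\sqrt{\lambda s})^q\le n^q$. Round each hub vector to a point $c_h$ of the net. A probe of scale $i$ with label $\pi$ then satisfies
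$$\big|\langle y,c_h\rangle-\mathbf 1[j=i\text{ and }\pi\text{ selects }h]\big|\le\frac{2^{i-j}}{15}\quad\text{for each hub }h\text{ of scale }j\ge i.\tag{6}$$

There are at most $n^{qLst}$ configurations $(c_h)$. For a fixed one, let $\mathcal S_i\subseteq[t]^s$ be the set of labels for which some $y$ with $\|y\|^2\le2$ satisfies (6). The probability that every probe draws a label in the set for its scale is $\prod_i(|\mathcal S_i|/t^s)^{\lambda st}$. For every good graph, this event holds for some configuration. By the union bound, some configuration has
$$\sum_i\log|\mathcal S_i|\ge\Lambda-\frac{qL\log n}{\lambda}-1\ge\frac\Lambda2.$$
Fix this configuration, and a witness $y_i(\pi)$ for each $\pi\in\mathcal S_i$.

*Decoding.* Choose $\pi_i\in\mathcal S_i$ uniformly and independently. Observe
$$Z=\sum_iy_i(\pi_i)+g,\qquad g\sim\mathcal N(0,\nu I_q),\qquad\nu=(512\lambda s\log n)^{-1},$$
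with $g$ independent of the labels. Each $\langle g,c_h\rangle$ has variance at most $1/(128\log n)$. So with probability at least $1/2$, all of them are at most $1/4$ in absolute value.

On this event the labels can be recovered from the top scale down. Given $\pi_i$ for $i>j$, subtract their witnesses from $Z$. By (6), the dot product of the remainder with $c_h$, for a hub $h$ of scale $j$, is within $2/15+1/4<1/2$ of $\mathbf 1[\pi_j\text{ selects }h]$. This determines $\pi_j$.

By Fano's inequality, the mutual information between the labels and $Z$ is at least $\Lambda/4-\log2\ge\Lambda/8$. A signal in $\mathbb R^q$ of squared norm at most $W$, under independent $\mathcal N(0,\nu I_q)$ noise, carries information at most $\frac q2\log(1+W/(q\nu))$ [16]. Here $W=2L^2$. With $z=\Lambda/q\ge1$ and $\log n\le3\log t$, we obtain
$$z\le4\log(1+3072L\lambda z).$$
Since $L\lambda=O(\log^4n)$, it follows that $z=O(\log\log n)$. ∎
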